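# AI-Augmented Conjoint Analysis with Singular First Stages: A Local Balancing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AI-augmented estimator (AAE) of Wang, Zhang and Zhang (2024) fits a first-stage model of human choices given product features and AI labels, and uses it to impute missing choices. Their main theorem gives a normal limit whose covariance can be far below that of model-free methods. It assumes that the first-stage parameter has a consistent, asymptotically normal estimator, which can fail for neural networks and mixtures. We show that the AAE can then be non-normal and arbitrarily less accurate than the human-only estimator. We construct an estimator that does not need this assumption. For any first-stage class of subpolynomial entropy, it gives uniformly valid normal inference and is asymptotically never worse than the best model-free method. No identification, differentiability or condition on the ratio of sample sizes is required. For analytic classes, including sigmoid networks with bounded weights, it attains the efficiency bound at every distribution in the model, singular or not. For classes with no smoothness, it matches every estimator with polynomially small standardized bias and bounded standardized fourth moments.

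*Key words:* conjoint analysis; data augmentation; singular models; efficiency

## 1. Introduction

A large language model can answer thousands of conjoint questions for the price of a few human interviews. Its answers differ systematically from those of consumers, so they must be calibrated against human data before they can inform estimates of preferences.

Wang, Zhang and Zhang (2024), henceforth WZZ, calibrate them in two stages. They first estimate the probability $g(x,z;\theta)$ of each human choice given features $x$ and an AI label $z$. They then fit a multinomial logit (MNL) model to the imputed probabilities. Their main result, Theorem 4.3 of that paper, states that this estimator is consistent and asymptotically normal.

Later work allows flexible first-stage learners by using orthogonal scores (Ji et al. 2025, Lu et al. 2026, Fan et al. 2026). These methods attain the model-free efficiency bound. They do not use the restrictions that a first-stage model places on the data, so their covariance can exceed that of WZZ by an arbitrary factor.

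The smaller covariance rests on the assumption that $\sqrt m(\hat\theta-\theta^*)$ is asymptotically normal. The experiments of WZZ use a sigmoid network. The weights of such a network are not identified, and its Fisher information is singular when a unit is redundant. The analyst cannot know whether the truth is at or near such a point. This raises the following question: *can one keep the efficiency that a first-stage model offers, with valid normal inference, when the model is neither identified nor regular?* We make two contributions.

<u>*Normality without a regular first stage.*</u> We propose the balanced AI-augmented estimator (BAE). Its normal approximation holds uniformly over any first-stage class of subpolynomial entropy (Theorem 4.3(i)). For analytic classes, we find its limiting covariance at every point (Theorem 4.3(ii)). At regular points this is the covariance of WZZ, reduced by pooling the two samples.

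<u>*Optimality.*</u> In analytic models, no regular estimator has a smaller covariance at any point (Theorem 4.4(i)). For general classes, such as ReLU networks and trees, the BAE matches every nearly unbiased estimator, with leading constant one (Theorem 4.4(ii)). A specification check keeps it asymptotically normal when the first stage is wrong (Corollary 4.6).

Section 2 reviews related work. Section 3 gives the model and the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

## 2. Literature

<u>*AI-augmented and prediction-powered inference.*</u> Correcting imputations with labeled residuals goes back at least to Robins et al. (1994) and underlies prediction-powered inference (Angelopoulos et al. 2023). Ji et al. (2025), Xu et al. (2025), Lu et al. (2026) and Fan et al. (2026) develop estimators that reach the model-free bound. Van der Laan et al. (2023) gain efficiency from a learned submodel, under high-level conditions on how well it approximates an oracle submodel. Our analytic result needs no condition of that kind.

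<u>*Singular models.*</u> At singular or boundary points, likelihood estimators are governed by projections of a Gaussian vector onto a cone, or by more complicated limits (Chernoff 1954, Drton 2009, Watanabe 2009). Andrews and Cheng (2012) obtain uniformly valid inference under weak identification, using nonstandard critical values and a known source of identification failure. We retain normal critical values and do not locate the singularities.

<u>*Balancing weights.*</u> Choosing weights to trade variance against worst-case bias is the minimax linear method (Donoho 1994, Armstrong and Kolesár 2018). The closest antecedent of our estimator is the augmented minimax linear estimator of Hirshberg and Wager (2021), which balances over a given absolutely convex class. Balancing a whole network class would yield only the model-free bound, because its linear span is dense. We therefore balance over a shrinking, nonconvex piece of the model. To our knowledge, the attainment of the bound at all points of an analytic model and the comparison in Theorem 4.4(ii) are new. The lower bound in Theorem 4.4(i) adapts the argument of van der Vaart (1998, Theorem 25.20).

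## 3. Model and the Local Balancing Approach

### 3.1. Setup

A choice task has $k$ products and an outside option. The rows of $X\in\mathbb R^{k\times d}$ are the product features $x_{(j)}^\top$. The vector $Y\in\{0,1\}^k$ indicates the human choice, with $Y=0$ for the outside option. The AI output $z$ may be a label or any other signal. We call $v=(x,z)$ the *context*.

We observe $m$ independent *primary* draws of $(v,Y)$ from $P$ and, independently, $n$ *auxiliary* draws of $v$. Put $N=m+n$. We write $Pf$ for an expectation, $\|\cdot\|$ for the $L^2(P)$ norm, and $|\cdot|$ for the Euclidean or Frobenius norm.

Let $g^*(v)=E[Y\mid v]$ and $V=\operatorname{diag}(g^*)-g^*g^{*\top}$. For a vector $p$ of product probabilities, put $p_0=1-\sum_{j\ge1}p_j$. As in WZZ, the target is the best MNL approximation:
$$\beta^*=\arg\max_\beta P\sum_{j=0}^k g_j^*\log\sigma_j(x;\beta),\qquad \sigma_j(x;\beta)=\frac{e^{x_{(j)}^\top\beta}}{1+\sum_{l\ge1} e^{x_{(l)}^\top\beta}}\quad(j\ge1).$$

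The *first-stage model* is a class $\mathcal G$ of candidates for $g^*$. Writing $\sigma^*=\sigma(x;\beta^*)$, define
$$\varphi=X^\top(g^*-\sigma^*),\qquad J=P[\varphi\varphi^\top],\qquad \Omega=P\big[X^\top(\operatorname{diag}(\sigma^*)-\sigma^*\sigma^{*\top})X\big].$$
For matrix-valued functions of $v$, put $\langle A,A'\rangle=P[A^\top VA']$. The covariances below, scaled by $m$, will be compared through
$$\Sigma(S)=\Omega^{-1}\Big(\frac mN J+S\Big)\Omega^{-1}.$$

### 3.2. Primary, Model-free and Plug-in Estimators

There are three benchmarks.

- The human-only estimator has covariance $\Omega^{-1}(J+\langle X,X\rangle)\Omega^{-1}$.
- Efficient model-free estimators have covariance $\Sigma(\langle X,X\rangle)$.
- Under the assumptions of WZZ, the AAE has covariance $\Omega^{-1}(\frac mnJ+\Gamma\Lambda\Gamma^\top)\Omega^{-1}$. Here $\Gamma=P[X^\top\nabla_\theta g]$ and, for a maximum likelihood first stage, $\Lambda$ is the inverse Fisher information.

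The last statement can fail in a model that is smooth and correctly specified.

**Example 3.1 (A Singular First Stage).** Let $k=d=1$. Let $z=(z_0,\dots,z_p)$, with $p\ge1$, consist of independent uniform signs, such as the answers of several AI models. Let $x$ be $z_0$ times an independent sign with mean $\kappa\in(0,1]$. The first stage has log-odds
$$a\Big(z_0+\sum_{j=1}^p\pi_jz_j\Big),\qquad |a|\le1,\quad|\pi|\le1.$$
The truth is $a=0$, so $\pi$ is not identified. Here $\beta^*=0$, and the human-only and model-free variances both equal $4$.

**Proposition 3.2 (Failure of the Plug-in Estimator).** *In Example 3.1, with a maximum likelihood first stage and $m,n\to\infty$,*
$$\sqrt m\,\hat\beta^{\sf AAE}\rightsquigarrow 2\kappa\operatorname{sign}(\xi_0)\max\Big\{|\xi_0|,\frac{|\xi_0|+|\xi'|}{2}\Big\},\qquad(\xi_0,\xi')\sim N(0,I_{1+p}).$$
*This limit is not normal. Its variance exceeds $4\kappa^2$ and is at least $\kappa^2(p+1)$.*

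In this example the BAE has the limit $N(0,4\kappa^2)$. Taking $\kappa$ small and then $p$ large makes it better than all three benchmarks by any prescribed factor.

### 3.3. Estimation with Locally Balanced Weights

The estimator has one tuning integer $L$. For a fixed parametric class, $L=\lceil\log m\rceil$ suffices. Set
$$r=\frac{L^2}{\sqrt m},\qquad \tau=\frac1{L\sqrt m},\qquad K=\frac{\sqrt m}{L^4},\qquad \eta=\frac1{\sqrt{\log L}}.$$
Split the primary data into blocks $I_1,\dots,I_L$ of size $\lfloor m/(L+1)\rfloor$ and a remaining block $I_0$. Let $P_b$ denote the average over $I_b$. Put $m_1=m-|I_0|$ and $N_1=m_1+n$.

> **Estimation with Locally Balanced Weights**
>
> **Step 1.** Choose $\hat g\in\mathcal G$ that minimizes $P_0|Y-g|^2$ to within $1/m$. Put $\hat V=\operatorname{diag}(\hat g)-\hat g\hat g^\top$.
>
> **Step 2.** For $b=1,\dots,L$, let $\mathcal H_b=\{g-\hat g:\ g\in\mathcal G,\ P_b|g-\hat g|^2\le r^2\}$. For an array $R=(R_i)_{i\in I_b}$ of $k\times d$ matrices, define
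> $$D_b(R)=\frac1\tau\sup_{h\in\mathcal H_b}\big|P_b[R^\top h]\big|+\frac1K\max_{i\in I_b}|R_i|.$$
> Let $\hat R$ minimize
> $$\operatorname{tr}P_b\big[(X-R)^\top\hat V(X-R)\big]+\eta\log\big(1+D_b(R)\big),\tag{3.1}$$
> and put $\hat A_i=X_i-\hat R_i$.
>
> **Step 3.** Let $\hat\beta$ maximize
> $$\frac1{N_1}\sum_{i\notin I_0}\sum_{j=0}^k\hat g_j(v_i)\log\sigma_j(x_i;\beta)+\frac{\beta^\top}{m_1}\sum_{i\in I_1\cup\dots\cup I_L}\hat A_i^\top\big(Y_i-\hat g(v_i)\big).$$
> The first sum includes the auxiliary data.

We call $\hat\beta$ the BAE. The weights $\hat A=0$ would give a plug-in estimator, and $\hat A=X$ would give the model-free estimator. Step 2 removes from $X$ the part that is nearly orthogonal to every remaining plausible first-stage error. The logarithmic penalty makes the weights nearly optimal for all contrasts of $\beta$ at once.

To estimate the covariance, let $\hat S=L^{-1}\sum_{b\ge1}P_b[\hat A^\top\hat V\hat A]$. Let $\hat\Sigma$ be $\Sigma(\hat S)$ with $J$ and $\Omega$ replaced by sample averages outside $I_0$, evaluated at $(\hat g,\hat\beta)$.

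## 4. Theoretical Properties of the BAE

### 4.1. Asymptotic Analysis

Limits are taken as $m\to\infty$ with $k$ and $d$ fixed. The size $n\ge0$ is arbitrary. Unless stated otherwise, $P$ and $\mathcal G$ may change with $m$, so the conclusions are uniform. We assume that suprema are measurable and that the same measurable minimization rule is used in every block.

**Assumption 4.1 (Conditions for Normality).** *For fixed constants $c,C>0$:*

1. *$|X|\le C$ and $P[X^\top X]\succeq cI$.*
2. *$g^*\in\mathcal G$, and $g_j\ge c$ for all $g\in\mathcal G$ and $0\le j\le k$.*
3. *$\log m\le L=m^{o(1)}$. For every finitely supported law $Q$ of contexts, $\mathcal G$ is covered by $e^{CL}$ balls of radius $1/m$ in $L^2(Q)$.*

No parameter appears in this assumption. Item 3 holds with $L=\lceil\log m\rceil$ for Lipschitz families on compact parameter sets. It also holds for classes of finite pseudo-dimension, such as trees of bounded size and fixed ReLU architectures with unrestricted weights and clipped outputs.

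A second assumption identifies the limiting covariance.

**Assumption 4.2 (Conditions for an Explicit Limit).** *$P$ and $\mathcal G$ are fixed, and one of the following holds.*

*(a) $\mathcal G$ is a finite union of sets $\{g_\theta:\theta\in\Theta\}$. Each $\Theta$ is compact and semialgebraic, and $\theta\mapsto g_\theta\in L^\infty(P)$ is real analytic near $\Theta$.*

*(b) $\mathcal G=\{g_\theta:\theta\in\Theta\}$, where $\Theta$ is compact and $\theta\mapsto g_\theta$ is continuous in $L^2(P)$. Only one parameter $\theta^*$ gives $g^*$, and it is interior. For some $\gamma>0$ and bounded $\dot g$ with $P[\dot g^\top V^{-1}\dot g]$ invertible,*
$$\|g_\theta-g^*-\dot g(\theta-\theta^*)\|=O(|\theta-\theta^*|^{1+\gamma}).$$

Case (b) is the regular setting. Case (a) allows unidentified parameters, singular information, self-intersections and boundary points. It covers sigmoid networks of any fixed depth and latent-class logit models, with bounded weights and any distribution of bounded inputs. On a finite conjoint design it also covers ReLU networks with bounded weights, with one piece for each activation pattern.

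Call $u$ a *tangent direction* if there are $g_t\in\mathcal G$ with $(g_t-g^*)/t\to u$ in $L^2(P)$ as $t\downarrow0$. Let $\mathcal T$ be the closed linear span of the functions $V^{-1}u$. Let $A^*$ be the columnwise projection of $X$ onto $\mathcal T$ under $\langle\cdot,\cdot\rangle$, and put
$$S^*=\langle A^*,A^*\rangle.$$

**Theorem 4.3 (Asymptotic Normality without a Regular First Stage).**

*(i) Under Assumption 4.1, there are matrices $S_m$, determined by the block $I_0$, such that*
$$S_m\preceq\langle X,X\rangle+o_P(1),\qquad \hat\Sigma-\Sigma(S_m)=o_P(1).$$
*The bounded-Lipschitz distance between $N(0,\Sigma(S_m))$ and the conditional law of $\sqrt m(\hat\beta-\beta^*)$ given $I_0$ tends to zero in probability. For each unit vector $a$, the interval*
$$a^\top\hat\beta\pm z_{1-\alpha/2}\sqrt{(a^\top\hat\Sigma a+\eta)/m}$$
*covers $a^\top\beta^*$ with probability at least $1-\alpha-o(1)$.*

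*(ii) Under Assumptions 4.1 and 4.2, $S_m\to S^*$ in probability, and*
$$\sqrt m(\hat\beta-\beta^*)=\Omega^{-1}\Bigg(\frac{\sqrt m}{N}\sum_{\text{all }i}\varphi(v_i)+\frac1{\sqrt m}\sum_{\text{primary }i}A^*(v_i)^\top\big(Y_i-g^*(v_i)\big)\Bigg)+o_P(1).$$
*In particular, if $m/N\to\lambda\in[0,1]$, then*
$$\sqrt m(\hat\beta-\beta^*)\rightsquigarrow N(0,\Sigma^*),\qquad\Sigma^*=\Omega^{-1}(\lambda J+S^*)\Omega^{-1}.$$

At a regular point, $\mathcal T$ is spanned by the columns of $V^{-1}\dot g$, so $S^*=\Gamma\Lambda\Gamma^\top$. This recovers the covariance of WZZ with $n$ replaced by $m+n$. At every point $S^*\preceq\langle X,X\rangle$, with equality only if all columns of $X$ lie in $\mathcal T$. In Example 3.1, $\mathcal T$ consists of the linear functions of $z$. Hence $A^*=\kappa z_0$ and $\Sigma^*=4\kappa^2$.

### 4.2. Value of Locally Balanced Estimation

Call an estimator $T$ *regular at $P$* if $\sqrt m(T-\beta^*(P_m))$ has one limit law under all the following sequences $P_m$, for $t\ge0$:

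- $g^*$ is replaced by $g_{t/\sqrt m}$, along a path that defines a tangent direction;
- the context law is multiplied by $1+t\,a^\top\varphi/\sqrt N$, for some $a\in\mathbb R^d$.

**Theorem 4.4 (Optimality).** *Let Assumption 4.1 hold.*

*(i) Fix $P$ and $\mathcal G$, and let $m/N\to\lambda$. If the limit law of a regular estimator has a finite covariance, that covariance is at least $\Sigma^*$. Under Assumption 4.2, the BAE is regular and attains this bound.*

*(ii) Let $T$ be any estimator based on $m'=\lfloor m/L^{14}\rfloor$ primary and $n'=\lfloor m'n/m\rfloor$ auxiliary observations. Suppose that $E_P|T-\beta^*|^4=O(m'^{-2})$ and*
$$\sup_{P'}|E_{P'}T-\beta^*(P')|=O(L^{-8}m'^{-1/2}).$$
*The supremum is over laws with choice probabilities in $\mathcal G$ and context density in $[1/2,2]$ relative to $P$. Then*
$$\Sigma(S_m)\preceq m'\operatorname{Cov}_P(T)+o_P(1).$$

Part (ii) uses no smoothness of $\mathcal G$. For fixed $P$ and $\mathcal G$, consider any estimator sequence with uniform bias $O(m^{-1/2-\epsilon})$, fourth moments $O(m^{-2})$, and scaled covariance tending to $W$ at the given sample-size ratio. Since $L=m^{o(1)}$, the BAE satisfies $\Sigma(S_m)\preceq W+o_P(1)$.

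The bound also shows when a first-stage model cannot help.

**Example 4.5 (A Spare Neuron).** Let $v$ be a bounded vector. Let the first stage be an MNL with utilities $\sum_l a_{jl}\tanh(b_l^\top v+c_l)$ and weights in a box around the origin. Suppose $g^*$ can be represented with all outgoing weights of one unit equal to zero.

Varying those weights shows that $e_j\tanh(b^\top v+c)\in\mathcal T$ for every $j$ and every $(b,c)$ in the box. By analyticity, a function orthogonal to these is orthogonal to them for all $(b,c)$. It therefore vanishes, since sigmoid ridge functions span a dense subspace (Cybenko 1989). Thus $A^*=X$, and no regular estimator beats the model-free bound at this point. The BAE adapts to this case automatically.

### 4.3. Additional Discussions

A specification check protects against a wrong first stage. Use one half of $I_0$ to fit $\hat g$ and any other learner $\tilde g$ of the choice probabilities. If the mean squared error of $\hat g$ on the other half exceeds that of $\tilde g$ by $m^{-1/4}$, run Step 3 with $\tilde g$ and $\hat A=X$. Otherwise use the BAE.

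**Corollary 4.6 (Misspecified First Stage).** *The modified estimator satisfies Theorem 4.3. Suppose instead that $P$ and $\mathcal G$ are fixed, Assumption 4.1(1) holds, all $g_j^*\ge c$, and $\inf_{g\in\mathcal G}\|g-g^*\|>0$. If $\|\tilde g-g^*\|=o_P(1)$, the expansion in Theorem 4.3(ii) holds with $A^*=X$.*

For an analytic class, one estimator therefore attains the model-based bound when the model is right and the model-free bound when it is wrong. The second guarantee is pointwise. This is unavoidable for regular estimators: the proof of Theorem 4.4(i), applied to unrestricted perturbations of $g^*$, gives the model-free bound.

The results have three limitations.

1. We bound choice probabilities below given $(x,z)$, whereas WZZ do so given $x$. Assumption 4.2(b) also asks for slightly more than their differentiability condition.
2. Theorem 4.4(ii) requires a smaller bias of the competitor than we prove for the BAE, and evaluates it at a smaller sample size. Exact attainment within the class of regular estimators is proved under Assumption 4.2.
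3. Steps 1 and 2 require global optimization over $\mathcal G$. The tuning is chosen for the proofs, and we make no claim about running time or small-sample performance.

## 5. General Discussion

The efficiency gain from a first-stage model does not depend on identifying its parameters. In analytic models it is determined by the span of the directions in which the choice probabilities can move. Plugging in the likelihood estimate can lose that gain at a singular point. Local balancing attains it at every point and keeps normal inference valid nearby. Two questions remain: whether the tangent-space formula holds at every point of a ReLU network with continuous inputs, and how well ensemble approximations to Step 2 work on survey data.

## Appendix A. Supporting Arguments for Sections 3 and 4

Constants may change from line to line but do not depend on $m$. Put $\delta=L/\sqrt m$ and $h^*=g^*-\hat g$. Let $E_0$ denote expectation given $I_0$, and define
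$$S_m=E_0P_1[\hat A^\top V\hat A].$$

We use two elementary facts. First, Cauchy–Schwarz gives $a^\top(\operatorname{diag}(p)-pp^\top)a\ge p_0\sum_{j\ge1}p_ja_j^2$. Hence $V,\hat V\succeq c^2I$.

Second, the MNL cross-entropy equals $\log(k+1)$ at zero and is at least $cP\max_j|x_{(j)}^\top\beta|\ge c'|\beta|$. It is strongly convex on bounded sets and has bounded third derivatives. Thus $\beta^*$ exists, is unique and bounded, and $\Omega\succeq c'I$. The same holds for any $P'$ with choice probabilities $g^*+h\in\mathcal G$ and context density $1+e\in[1/2,2]$. Expanding its first-order condition gives
$$\beta^*(P')-\beta^*=\Omega^{-1}\big(P[X^\top h]+P[\varphi e]\big)+O(\|h\|^2+\|e\|^2).\tag{A.1}$$

### A.1. Proofs of Main Results

The following three lemmas are proved in Section A.2.

**Lemma A.1 (Relative Deviations).** *Let $f_g=\Phi(v,Y,g(v))$, where $\Phi$ is bounded by $C$ and is $C$-Lipschitz in its last argument. For every block,*
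$$E\sup_{g\in\mathcal G}\frac{|(P_b-P)f_g|}{\|f_g\|+\delta}\le C'\delta.$$
*For $b\ge1$, $\Phi$ may depend on $I_0$. Moreover, $\|h^*\|=O_P(\delta)$.*

**Lemma A.2 (Comparison with Other Weights).** *Let $R^\circ(v)$ be a nonrandom $k\times d$ matrix function, possibly depending on $m$. Suppose that $\|R^\circ\|\le C$, $|R^\circ|\le K$, and*
$$|P[R^{\circ\top}(g-g^*)]|\le C\tau\quad\text{for all }g\in\mathcal G\text{ with }\|g-g^*\|\le3r.\tag{A.2}$$
*Put $A^\circ=X-R^\circ$. Then $E|P_1[\hat A^\top V(A^\circ-\hat A)]|\to0$ and $S_m\preceq\langle A^\circ,A^\circ\rangle+o_P(1)$.*

**Lemma A.3 (Flatness of Analytic Models).** *Under Assumption 4.2(a), there is $\gamma>0$ such that, for all $g\in\mathcal G$,*
$$\|g-g^*\|_\infty\le C\|g-g^*\|^\gamma,\qquad|P[(X-A^*)^\top(g-g^*)]|\le C\|g-g^*\|^{1+\gamma}.$$

**Proof of Theorem 4.3(i).** The objective (3.1) is continuous and coercive, and it is bounded by a constant at $R=0$. So a minimizer exists, and in every block
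$$P_b|\hat A|^2\le C,\qquad D_b(\hat R)\le e^{C/\eta}=L^{o(1)}.\tag{A.3}$$
These bounds are deterministic. Lemma A.2 with $R^\circ=0$ gives $S_m\preceq\langle X,X\rangle+o_P(1)$.

*Expansion.* Write $\bar P=L^{-1}\sum_{b\ge1}P_b$, and let $\tilde P$ average over all $N_1$ contexts outside $I_0$. The gradient of the Step 3 objective at $\beta^*$ is
$$\tilde P\varphi+\bar P[\hat A^\top(Y-g^*)]+(\bar P-\tilde P)[X^\top h^*]-\bar P[\hat R^\top h^*].\tag{A.4}$$
Given $I_0$, the third term has mean zero and standard deviation $O(\|h^*\|/\sqrt m)$.

By Markov's inequality, the conditional probability that $h^*\notin\mathcal H_b$ for some $b$ is at most $L\|h^*\|^2/r^2=O_P(1/L)$. Outside that event, (A.3) bounds the fourth term by $\tau L^{o(1)}$.

Let $U$ be $\sqrt m$ times the sum of the first two terms. The weights do not depend on labels outside $I_0$. Hence $E_0U=0$, the two terms are conditionally uncorrelated, and
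$$E_0[UU^\top]=\frac m{N_1}J+\frac m{m_1}S_m=\Omega\,\Sigma(S_m)\,\Omega+O(1/L).$$
In particular, $U=O_P(1)$. The Step 3 objective is concave. Its Hessian is Lipschitz in $\beta$ and equals $-\Omega+O_P(m^{-1/2})$ at $\beta^*$. It therefore has a unique maximizer with probability tending to one, and
$$\sqrt m(\hat\beta-\beta^*)=\Omega^{-1}U+O_P(L^{-1/2}).\tag{A.5}$$

*Normal approximation.* Given $I_0$, $U$ is a sum of independent centered vectors, one for each block and one for each auxiliary observation. Apply Hoeffding's inequality to the $\varphi$ part of a block and, conditionally on the contexts, to its residual part. By (A.3), each block term has third absolute moment $O(L^{-3/2})$. The auxiliary third moments sum to $O(nm^{3/2}/N_1^3)=O(m^{-1/2})$.

Lindeberg's replacement argument now gives, for $G\sim N(0,\Sigma(S_m))$,
$$|E_0f(\Omega^{-1}U)-E_0f(G)|\le CL^{-1/2}\big(\|f''\|_\infty+\|f'''\|_\infty\big).\tag{A.6}$$
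Together with (A.5), this proves the normal approximation.

*Covariance estimation.* Given $I_0$, $\bar P[\hat A^\top V\hat A]$ averages $L$ independent bounded matrices with mean $S_m$. Replacing $V$ by $\hat V$ changes it by at most
$$C\max_i|\hat A_i|\,(\bar P|\hat A|^2)^{1/2}(\bar P|h^*|^2)^{1/2}=O_P(KL^{o(1)}\delta)=O_P(L^{-2}).$$
The estimates of $J$ and $\Omega$ have errors $O_P(\delta)$. Hence $\hat\Sigma-\Sigma(S_m)=O_P(L^{-1/2})$.

*Coverage.* The variance $s^2=a^\top\Sigma(S_m)a$ is bounded. With probability tending to one, $\sqrt m$ times the half-width of the interval is therefore at least $z_{1-\alpha/2}s+c'\eta$. The remainder in (A.5) is $o_P(\eta)$. Apply (A.6) to an interval indicator smoothed at scale $c'\eta/2$. The error is $O(\eta^{-3}L^{-1/2})=o(1)$, which proves the coverage claim. ∎

**Proof of Theorem 4.3(ii).** Put $\rho=X-A^*$. By the definition of $A^*$, $P[\rho^\top u]=0$ for every tangent direction $u$. We first verify (A.2) for $R^\circ=\rho\mathbf 1\{|\rho|\le K\}$.

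In case (a), Lemma A.3 and $P[|\rho|\mathbf 1\{|\rho|>K\}]\le\|\rho\|^2/K$ bound the left side of (A.2) by
$$Cr^{1+\gamma}+Cr^\gamma/K=m^{-(1+\gamma)/2+o(1)}=o(\tau).$$

In case (b), compactness, uniqueness and invertibility give $|\theta-\theta^*|\le C\|g_\theta-g^*\|$. The tangent directions then form the column span of $\dot g$, so $\rho$ is bounded and $R^\circ=\rho$ for large $m$. The left side of (A.2) is $O(r^{1+\gamma})=o(\tau)$.

In both cases $\|R^\circ-\rho\|\to0$. Lemma A.2 and (A.3) therefore give
$$P_1[\hat A^\top V(A^*-\hat A)]=o_P(1).\tag{A.7}$$

Next fix a tangent direction $u$ with path $g_t$, and take $t=m^{-1/2}$. Both $g_t-\hat g$ and $h^*$ have norm $O_P(\delta)$, so both belong to $\mathcal H_1$ with probability tending to one. On that event,
$$|P_1[\hat R^\top(g_t-g^*)]|/t\le2\sqrt m\,\tau L^{o(1)}\to0.$$
Since $P_1|\hat R|^2\le C$ and $(g_t-g^*)/t\to u$, it follows that $P_1[\hat R^\top u]=o_P(1)$. The law of large numbers gives $P_1[\rho^\top u]=o_P(1)$.

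Now $A^*-\hat A=\hat R-\rho$, and each column of $VA^*$ is an $L^2(P)$ limit of linear combinations of tangent directions. By Cauchy–Schwarz,
$$P_1[A^{*\top}V(A^*-\hat A)]=o_P(1).$$
Subtracting (A.7) yields $P_1|A^*-\hat A|^2=o_P(1)$. This quantity is at most $C+2P_1|A^*|^2$, which is uniformly integrable. Thus $EP_1|A^*-\hat A|^2\to0$.

It follows that $S_m\to S^*$ in probability, and that replacing $\hat A$ by $A^*$ changes $U$ by a term tending to zero in mean square. Restoring the block $I_0$ and the normalizations $m$ and $N$ changes it by $O_P(L^{-1/2})$. The expansion follows from (A.5), and the limit law follows from the central limit theorem. ∎

**Proof of Theorem 4.4(i).** Replacing $g^*$ by $g^*+h$ multiplies the likelihood of a primary observation by
$$1+h^\top V^{-1}(Y-g^*).\tag{A.8}$$
Fix tangent directions $u_1,\dots,u_p$. Along a subsequence, under $P$,
$$\Big(\sqrt m\,\Omega(T-\beta^*),\ \Big(m^{-1/2}\sum_{\text{primary}}u_j^\top V^{-1}(Y-g^*)\Big)_{j\le p},\ N^{-1/2}\sum_{\text{all}}\varphi\Big)\rightsquigarrow(\zeta,Z,W).$$
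By (A.8), the log-likelihood ratio along the $j$th path tends jointly to $tZ_j-t^2EZ_j^2/2$. Le Cam's third lemma, regularity and (A.1) give
$$E\big[\zeta e^{tZ_j-t^2EZ_j^2/2}\big]=E\zeta+tP[X^\top u_j],\qquad t\ge0.$$
Because $\zeta$ is square integrable, we may differentiate at $t=0$. This gives $E[\zeta Z_j]=P[X^\top u_j]=P[A^{*\top}u_j]$. The context perturbations likewise give $E[\zeta W^\top]=\sqrt\lambda J$.

For vectors $c_j\in\mathbb R^d$, put $A=\sum_jV^{-1}u_jc_j^\top$ and $\zeta^\circ=\sum_jc_jZ_j+\sqrt\lambda W$. Expanding $\operatorname{Cov}(\zeta-\zeta^\circ)\succeq0$ yields
$$\operatorname{Cov}(\zeta)\succeq\langle A^*,A\rangle+\langle A,A^*\rangle-\langle A,A\rangle+\lambda J.$$
Letting $A\to A^*$ proves the bound. The regularity of the BAE follows from Theorem 4.3(ii), (A.1) and Le Cam's third lemma. ∎

**Proof of Theorem 4.4(ii).** The idea is to extract from $T$ a weight function to which Lemma A.2 applies. Put $\zeta=\sqrt{m'}\,\Omega(T-E_PT)$, so that $E|\zeta|^4\le C$.

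Every conditionally centered function of $Y$ is linear in $Y-g^*$. We can therefore define $A$ by
$$A(v_1)^\top(Y_1-g^*(v_1))=\sqrt{m'}\big(E[\zeta\mid v_1,Y_1]-E[\zeta\mid v_1]\big).$$
Here we take $T$ to be symmetric in the primary observations. This loses no generality, since averaging over permutations preserves the bias and increases neither the covariance nor the fourth moment.

Bessel's inequality gives $\|A\|\le C$. Let $\Delta_i$ be the Doob martingale differences of $\zeta$ along the primary observations. Then $E[\zeta\mid v_i,Y_i]=E[\Delta_i\mid v_i,Y_i]$, and Burkholder's inequality gives
$$\sum_iE|\Delta_i|^4\le E\Big(\sum_i|\Delta_i|^2\Big)^2\le C.$$
Since $V\succeq c^2I$, Jensen's inequality yields $P|A|^4\le Cm'$.

For independent centered variables $e_i$ with $\vartheta=\sum_iEe_i^2\le1$, orthogonality gives
$$E\Big|\prod_i(1+e_i)-1-\sum_ie_i\Big|^2\le e^\vartheta-1-\vartheta\le\vartheta^2.\tag{A.9}$$

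Take $g=g^*+h\in\mathcal G$ with $\|h\|\le3r$, and note that $m'r^2\to0$. By (A.8) and (A.9),
$$E_g\zeta=\sqrt{m'}\,P[A^\top h]+O(m'r^2).$$
By the bias condition and (A.1),
$$E_g\zeta=\sqrt{m'}\,\big(P[X^\top h]+O(r^2)\big)+O(L^{-8}).$$
Comparing the two expressions,
$$|P[(X-A)^\top h]|\le C\big(\sqrt{m'}\,r^2+L^{-8}m'^{-1/2}\big)\le C\tau.$$

Let $R^\circ=(X-A)\mathbf 1\{|X-A|\le K\}$. The discarded part has $L^1$ norm at most $Cm'/K^3=O(\tau/L)$ and squared $L^2$ norm at most $Cm'/K^2=O(L^{-6})$. Thus Lemma A.2 applies, and
$$S_m\preceq\langle A,A\rangle+o_P(1).\tag{A.10}$$

It remains to account for the contexts. Put $N'=m'+n'$ and $W=N'^{-1/2}\sum_{\text{all}}\varphi(v_i)$. For a unit vector $a$, tilt the context law by $1+a^\top\varphi/(L\sqrt{N'})$. Computing the mean of $\zeta$ in the same two ways gives
$$L^{-1}E[\zeta W^\top]a=L^{-1}\sqrt{m'/N'}\,Ja+O(L^{-2}).$$
Define
$$\zeta^\circ=m'^{-1/2}\sum_{\text{primary}}A^\top(Y-g^*)+\sqrt{m'/N'}\,W.$$
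Then $\operatorname{Cov}(\zeta^\circ)=\langle A,A\rangle+(m'/N')J$ and $E[\zeta\zeta^{\circ\top}]=\operatorname{Cov}(\zeta^\circ)+o(1)$. Hence
$$\operatorname{Cov}(\zeta)\succeq\langle A,A\rangle+(m'/N')J-o(1).$$
Since $m'/N'-m/N\to0$, combining this with (A.10) proves the claim. ∎

**Proof of Corollary 4.6.** Given the first half of $I_0$, the difference of held-out errors has mean $\|\hat g-g^*\|^2-\|\tilde g-g^*\|^2$ and standard deviation $O(\sqrt{L/m})$.

If $g^*\in\mathcal G$, this mean is at most $O_P(\delta^2)$. The switch then occurs with probability tending to zero. Halving the fitting sample affects only constants in the proof of Theorem 4.3.

In the misspecified case, the mean exceeds a positive constant with probability tending to one, so the switch occurs with probability tending to one. Then (A.4) holds with $\hat R=0$ and $h^*=g^*-\tilde g$. Its third term is $o_P(m^{-1/2})$, and the expansion follows as before. ∎

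**Proof of Proposition 3.2.** The first stage is a logistic regression on $z$. Its coefficient $w=(w_0,w')$ is restricted to the cone $\mathcal C=\{|w'|\le|w_0|\}$, with $|w_0|\le1$.

The log-likelihood ratio at $w=t/\sqrt m$ is concave in $t$. It converges weakly, locally uniformly, to $t^\top\xi/2-|t|^2/8$, where $\xi=(\xi_0,\xi')$. Its value at the constrained maximizer is nonnegative, so $\sqrt m\,\hat w$ is tight. The argmax theorem shows that $\sqrt m\,\hat w$ tends to twice the projection of $\xi$ onto $\mathcal C$, which is almost surely unique.

The first coordinate of this projection is $\xi_0$ if $|\xi'|\le|\xi_0|$. Otherwise it is $\operatorname{sign}(\xi_0)(|\xi_0|+|\xi'|)/2$. The second-stage first-order condition gives
$$\hat\beta^{\sf AAE}=\Big(\frac1n\sum_ix_iz_i\Big)^\top\hat w+o_P(m^{-1/2})=\kappa\hat w_0+o_P(m^{-1/2}).$$
This proves the limit, and the two variance bounds follow from the two terms in the maximum. The limit is symmetric and gives mass $O(\epsilon^2)$ to $[-\epsilon,\epsilon]$, so it is not normal. ∎

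### A.2. Proofs of Supporting Lemmas

**Proof of Lemma A.1.** We use the standard localization argument. Let $\mathcal F=\{\delta f_g/(\|f_g\|+\delta):g\in\mathcal G\}$. Its members are bounded by $C$ and have $L^2(P)$ norm at most $\delta$. Round the scalar factors to multiples of $1/m$. By Assumption 4.1(3), $\mathcal F$ then has an $L^2(P_b)$ net of radius $C/m$ and size $e^{CL}$, with centers in $\mathcal F$.

Let $\mathcal R$ be the expected supremum of the absolute Rademacher average over $\mathcal F$. The block size is of order $m/L$, so the maximal inequality for finite classes gives
$$\mathcal R\le C/m+C\delta\Big(E\sup_{f\in\mathcal F}P_bf^2\Big)^{1/2}.$$
Symmetrization and contraction give $E\sup_fP_bf^2\le\delta^2+C\mathcal R$. Hence $\mathcal R\le C\delta^2$, and symmetrization proves the first claim.

For the second claim, take $f_g=|Y-g|^2-|Y-g^*|^2$. Then $Pf_g=\|g-g^*\|^2$, $\|f_g\|\le C\|g-g^*\|$, and $P_0f_{\hat g}\le1/m$. Therefore
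$$\|h^*\|^2\le1/m+O_P(\delta)(\|h^*\|+\delta),$$
which implies $\|h^*\|=O_P(\delta)$. ∎

**Proof of Lemma A.2.** We first show that $D_1(R^\circ)=O_P(1)$. Lemma A.1, applied to $|g-\hat g|^2$, gives
$$\|h\|^2\le r^2+O_P(\delta)(\|h\|+\delta)\quad\text{uniformly over }h\in\mathcal H_1.$$
With probability tending to one, every $h=g-\hat g\in\mathcal H_1$ thus has $\|h\|\le2r$, and both $g$ and $\hat g$ are within $3r$ of $g^*$. By (A.2), $|P[R^{\circ\top}h]|\le C\tau$. Applying Lemma A.1 to the coordinates of $R^{\circ\top}(g-\hat g)/K$ gives
$$\sup_{h\in\mathcal H_1}|(P_1-P)[R^{\circ\top}h]|=O_P(K\delta r)=O_P(\tau).$$
So $D_1(R^\circ)=O_P(1)$.

Put $\Delta=A^\circ-\hat A=\hat R-R^\circ$ and $Q=P_1[\hat A^\top\hat V\Delta]$. For a $d\times d$ matrix $M$ with $|M|\le1$, consider the candidate $R=\hat R-\Delta M$. It satisfies
$$1+D_1(R)\le\big(2+D_1(R^\circ)\big)\big(1+D_1(\hat R)\big).$$
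The optimality of $\hat R$ in (3.1) therefore gives
$$0\le2\operatorname{tr}(QM)+C|M|^2P_1|\Delta|^2+\eta\log\big(2+D_1(R^\circ)\big).$$
If $Q\ne0$, take $M=-\sqrt\eta\,Q^\top/|Q|$. Since $EP_1|\Delta|^2\le C$, we obtain $|Q|=O_P(\sqrt\eta)$.

By (A.3), replacing $\hat V$ by $V$ changes $Q$ by $O_P(KL^{o(1)}\delta)=o_P(1)$. Also, $|P_1[\hat A^\top V\Delta]|^2\le CP_1|\Delta|^2$ has bounded expectation. Hence $P_1[\hat A^\top V\Delta]\to0$ in $L^1$.

Finally, expand $P_1[(\hat A+\Delta)^\top V(\hat A+\Delta)]$ and apply $E_0$. The left side becomes $\langle A^\circ,A^\circ\rangle$. The cross terms are $o_P(1)$, and the term quadratic in $\Delta$ is positive semidefinite. This proves the second claim. ∎

**Proof of Lemma A.3.** We use three facts about globally subanalytic sets (Bierstone and Milman 1988, van den Dries and Miller 1996).

- *Łojasiewicz inequality.* If $F,\tilde F\ge0$ are analytic near a compact cube, and $\tilde F$ vanishes wherever $F$ does on the cube, then $\tilde F\le CF^\gamma$ there for some $\gamma>0$.
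- *Definable choice.* A family of nonempty sets defined by a first-order formula in polynomials and restricted analytic functions has a globally subanalytic selection.
- *Puiseux expansion.* If $\theta(t)$ is a bounded, globally subanalytic curve on $(0,1]$, then $w\mapsto\theta(w^p)$ extends analytically to $w=0$ for some integer $p\ge1$.

It suffices to treat one piece of $\mathcal G$. Put $F(\theta)=\|g_\theta-g^*\|^2$, which is analytic.

*First inequality.* Near any $\theta_0\in\Theta$, choose rescaled coordinates $w$ in which
$$g_\theta-g^*=\sum_\alpha c_\alpha w^\alpha,\qquad\sum_\alpha\|c_\alpha\|_\infty<\infty.$$
The operator $B:\ell^2\to L^\infty(P)$ defined by $B(t_\alpha)=\sum_\alpha t_\alpha c_\alpha$ is bounded. Let $\Pi$ be the orthogonal projection onto $(\ker B)^\perp$, and put $\tilde F(\theta)=\|\Pi(w^\alpha)_\alpha\|_{\ell^2}^2$.

The function $\tilde F$ is analytic for $|w|_\infty<1$ and has the same zeros as $F$. Moreover, $\|g_\theta-g^*\|_\infty^2\le\|B\|^2\tilde F(\theta)$. The Łojasiewicz inequality proves the claim on $|w|_\infty\le1/2$. Finitely many such cubes cover $\Theta$.

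*Second inequality.* If the piece does not contain $g^*$, then $F$ is bounded away from zero and the claim is immediate. Otherwise, let $f(\theta)=P[(X-A^*)^\top(g_\theta-g^*)]$, which is analytic. Choose a globally subanalytic curve
$$\theta(t)\in\arg\max\{|f(\theta)|^2:\ \theta\in\Theta,\ F(\theta)\le t^2\},\qquad0<t\le1,$$
and let $p$ be given by its Puiseux expansion.

The map $w\mapsto g_{\theta(w^p)}-g^*$ is analytic at zero with values in $L^2(P)$. Its norm is at most $w^p$ for small $w>0$. If it vanishes identically, so does $f(\theta(w^p))$. Otherwise,
$$g_{\theta(w^p)}-g^*=w^ju+O(w^{j+1})$$
for some $u\ne0$ and $j\ge p$. Reparametrizing by $w^j$ shows that $u$ is a tangent direction. Hence $P[(X-A^*)^\top u]=0$, and
$$|f(\theta(t))|=O(w^{j+1})=O(t^{1+1/p}).$$
By the choice of $\theta(t)$, taking $t=\|g-g^*\|$ proves the inequality for $g$ near $g^*$. Enlarging $C$ extends it to the whole piece. We take $\gamma$ to be the smallest of the finitely many exponents obtained. ∎
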